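# A short proof of the posterior moment formula for rare variants under Gibbs-type priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cesari, Favaro and Nipoti determined, under a Gibbs-type prior, the posterior mixed factorial moments of the numbers of species having prescribed frequencies in an enlarged sample. We give a short, self-contained proof of their formula, for every Gibbs-type prior with parameter $\alpha<1$ and for moments of every order. The species being counted are marked and removed. What remains is an unrestricted extension of a smaller partition, and its total weight is found by inserting observations one at a time. The same count yields the prior formula and the formulae for old and new species.

*AMS subject classifications:* 60G57, 60C05, 62F15.

*Keywords:* Bayesian nonparametrics; Chinese restaurant process; Factorial moments; Gibbs-type partition; Rare variant; Species sampling.

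## 1. Introduction

Consider a population divided into species whose proportions are unknown. A Bayesian nonparametric description represents these proportions as the masses of a discrete random probability measure $\tilde P$ with prior law $Q$, and models the observations by

$$
X_i\mid \tilde P\overset{\text{iid}}{\sim}\tilde P,\qquad \tilde P\sim Q. \tag{1}
$$

Once $X_1,\ldots,X_n$ have been recorded, one may ask how many species will be represented once, twice, and so on up to a threshold, after $m$ further draws. These species are the rare variants. Their numbers depend on the observations only through the partition of the indices according to species. For the Gibbs-type priors of Gnedin and Pitman [7], the law of this partition has a product form.

Prediction under such priors was developed by Lijoi et al. [9,10]. Favaro et al. [6] found the posterior factorial moments of the number of species with one given frequency. The main theorem of Cesari et al. [5], their Theorem 4, gives the mixed moments for any collection of frequencies, and hence determines the joint posterior law of the rare variants. Its proof conditions on the number of new species and on the number of observations belonging to them, using distributions derived in [6,10]. It then expands ordinary powers with Stirling numbers of the second kind, removes the conditioning by a convolution identity, and converts back to factorial moments.

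The closest earlier work, and the simplest approach known to us, is the independent treatment of Cerquetti [3]. She avoids ordinary moments by using the classical formula for factorial moments of a sum of indicators. The probabilities required by that formula are computed as marginals of two multivariate laws, one for new species and one for old species (Propositions 5, 6 and 9 of the arXiv version). These computations still split the additional sample into its old and new parts. They sum over the old part by the multinomial theorem for rising factorials, sum over the new part by the composition formula for generalized Stirling numbers, and rejoin the parts by the convolution relating central and noncentral Stirling numbers. For the two parameter Poisson–Dirichlet prior, Balocchi et al. [2] give simple representations of several related posterior laws.

In this paper we prove Theorem 4 of [5], in full generality, without making that split. When the blocks being counted are removed, all the other blocks, old and new together, form an arbitrary extension of a smaller partition. A single product of linear factors accounts for all these extensions. No intermediate distribution is needed, and neither are the three summation formulae just listed. The proof uses the definition of the prior, one multinomial coefficient, and the definition of the coefficients in the statement.

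Both devices involved are classical. Counting selections of blocks is the principle behind the indicator formula used in [3], and it is the usual way of treating cycle counts of random permutations; see Arratia et al. [1]. Insertion of one element at a time is the Chinese restaurant construction of Dubins and Pitman, in its two parameter form; see Pitman [11, Chapter 3]. Our contribution is the proof obtained by combining them. We deal only with finite samples, and do not revisit the limit theorems of [5].

Section 2 fixes the model and the notation. Section 3 states the theorem and its consequences, and Section 4 works out two examples. All proofs are in the Appendix.

## 2. Gibbs-type partitions and their extensions

Write $[n]=\{1,\ldots,n\}$, and let $(z)_{(d)}$ and $(z)_{[d]}$ be the rising and falling factorials with $d$ factors. Empty products equal one. Throughout, $\alpha<1$ is fixed. A partition $\rho$ of a finite set has $|\rho|$ blocks, and we give it the positive weight

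$$
w(\rho)=\prod_{B\in\rho}(1-\alpha)_{(|B|-1)}.
$$

Let $\Pi_n$ be the partition of $[n]$ in which $i$ and $i'$ share a block when $X_i=X_{i'}$. The prior in (1) is of *Gibbs type* if

$$
\mathbb P[\Pi_n=\rho]=V_{n,|\rho|}\,w(\rho) \tag{2}
$$

for every $n\ge1$ and every partition $\rho$ of $[n]$, with nonnegative constants $V_{n,j}$. These constants satisfy a backward recursion [7], which we shall not use. To allow an empty sample, put $V_{0,0}=1$ and $V_{n,0}=0$ for $n\geq1$.

Let $A$ and $D$ be disjoint finite sets and let $\sigma$ be a partition of $A$. An *extension of $\sigma$ by $D$* is a partition of $A\cup D$ whose restriction to $A$ is $\sigma$. Its blocks meeting $A$ are called *old*, and its blocks contained in $D$ are called *new*.

The polynomials $p_k(z)=\prod_{i=0}^{k-1}(z+i\alpha)$, $k\ge0$, are monic of degree $k$, so they form a basis of $\mathbb R[z]$. For $d\ge 0$ and real $b$, the noncentral generalized Stirling numbers $S_\alpha(d,k;b)$ are defined, as in Hsu and Shiue [8], by

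$$
(z+b)_{(d)}=\sum_{k=0}^d S_\alpha(d,k;b)\,p_k(z). \tag{3}
$$

The formulae of [5] are written with the noncentral generalized factorial coefficients, defined by $(\alpha t-\gamma)_{(d)}=\sum_k\mathscr C(d,k;\alpha,\gamma)(t)_{(k)}$; see [10, Appendix A.1]. Substituting $z=\alpha t$ in (3) shows that

$$
S_\alpha(d,k;b)=\frac{\mathscr C(d,k;\alpha,-b)}{\alpha^k},\qquad \alpha\neq0. \tag{4}
$$

The left side is a polynomial in $\alpha$, and at $\alpha=0$ it is the limit by which the right side is interpreted. Working with $S_\alpha$, as Cerquetti [4] recommends, therefore covers all $\alpha<1$ at once.

**Example 1.** The two parameter Poisson–Dirichlet prior, with $\alpha\in[0,1)$ and $\theta>-\alpha$, has

$$
V_{n,j}=\frac{p_{j-1}(\theta+\alpha)}{(\theta+1)_{(n-1)}},\qquad 1\le j\le n; \tag{5}
$$

see [11, Chapter 3]. The case $\alpha=0$ is the Dirichlet prior.

## 3. Posterior moments of rare variants

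Let $n,m\ge0$. Suppose that the first $n$ observations contain $K_n=j$ species, with frequencies $\mathbf N_n=(n_1,\ldots,n_j)$ in order of appearance. We assume that this event has positive probability, that is, $V_{n,j}>0$. *All expectations below are conditional on it.*

Let $M^{(n)}_{l,m}$ be the number of blocks of size $l$ in $\Pi_{n+m}$. Since $\Pi_{n+m}$ extends $\Pi_n$, we may write $M^{(n)}_{l,m}=O^{(n)}_{l,m}+N^{(n)}_{l,m}$, where the two terms count old and new blocks respectively.

Fix distinct positive integers $l_1,\ldots,l_q$ and nonnegative integers $\mathbf r=(r_1,\ldots,r_q)$. Consider tuples $\mathbf C=(C_1,\ldots,C_q)$ of pairwise disjoint, possibly empty, subsets of $[j]$ such that $|C_i|\le r_i$ and $n_c\le l_i$ for every $c\in C_i$. The set $C_i$ will list observed species selected to reach frequency $l_i$. With such a tuple associate

$$
x_i=|C_i|,\qquad y_i=r_i-x_i,\qquad y=\sum_{i=1}^q y_i,\qquad \nu=\sum_{i=1}^q\sum_{c\in C_i}n_c,
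$$

and

$$
d=m-\sum_{i=1}^q l_ir_i+\nu,\qquad b=n-\nu-\alpha\Big(j-\sum_{i=1}^q x_i\Big). \tag{6}
$$

Let $\mathcal A_{\mathbf r}$ be the set of these tuples for which $d\ge0$.

**Theorem 1** (Cesari et al. [5, Theorem 4]). *Under any Gibbs-type prior with $\alpha<1$, and with the notation above,*

$$
\mathbb E\Big[\prod_{i=1}^q\big(M^{(n)}_{l_i,m}\big)_{[r_i]}\Big]=\sum_{\mathbf C\in\mathcal A_{\mathbf r}}H(\mathbf C)\,G(\mathbf C), \tag{7}
$$

*where*

$$
H(\mathbf C)=\frac{m!}{d!}\prod_{i=1}^q\left\{\frac{r_i!}{y_i!}\left(\frac{(1-\alpha)_{(l_i-1)}}{l_i!}\right)^{y_i}\prod_{c\in C_i}\frac{(n_c-\alpha)_{(l_i-n_c)}}{(l_i-n_c)!}\right\}
$$

*and*

$$
G(\mathbf C)=\sum_{k=0}^d\frac{V_{n+m,\,j+y+k}}{V_{n,j}}\,S_\alpha(d,k;b).
$$

To read (7) as Eq. (29) of [5], group the terms by $(x_1,\ldots,x_q)$, list each $C_i$ increasingly as $\mathbf c_i^{(x_i)}$, and apply (4). Our $H$ is their $\tilde H_\alpha$, and the condition $d\geq0$ is their indicator, since $d\le m$ is automatic. The superscript $(r_i)$ printed inside that indicator should be $(x_i)$.

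The proof identifies each summand of (7) separately, so it also gives the joint moments of the old and new counts.

**Corollary 1.** *In the setting of Theorem 1, fix nonnegative integers $x_i,y_i$ and put $r_i=x_i+y_i$. Then*

$$
\mathbb E\Big[\prod_{i=1}^q\big(O^{(n)}_{l_i,m}\big)_{[x_i]}\big(N^{(n)}_{l_i,m}\big)_{[y_i]}\Big]
=\prod_{i=1}^q\binom{r_i}{x_i}^{-1}\sum_{\substack{\mathbf C\in\mathcal A_{\mathbf r}\\ |C_i|=x_i\ \text{for all } i}}H(\mathbf C)\,G(\mathbf C). \tag{8}
$$

Taking every $y_i=0$ gives Theorem 2 of [5], on old species. Taking every $x_i=0$ gives their Theorem 3, on new species. Their Theorem 1, the prior formula for a sample of size $m$, is the case $n=j=0$ of (7), where every $C_i$ is empty and $b=0$.

For the prior of Example 1, the sum defining $G$ is an instance of (3).

**Corollary 2.** *Under the two parameter Poisson–Dirichlet prior with $\alpha\in[0,1)$ and $\theta>-\alpha$, and for $n\ge1$, formulae (7) and (8) hold with*

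$$
G(\mathbf C)=\frac{p_y(\theta+j\alpha)\,\big(\theta+n-\nu+\alpha\sum_{i=1}^q r_i\big)_{(d)}}{(\theta+n)_{(m)}}. \tag{9}
$$

This contains Eqs. (21), (22), (26), (27), (30) and (31) of [5].

## 4. Illustrations

### 4.1. A case that can be enumerated

Suppose that two observations have shown two species, and let $m=2$. We compute $\mathbb E[M^{(2)}_{1,2}M^{(2)}_{2,2}]$, so that $(l_1,l_2)=(1,2)$, $\mathbf r=(1,1)$ and $d=\nu-1$. The terms of (7) are as follows.

| $(x_1,x_2)$ | Number of tuples | $d$ | $H(\mathbf C)$ | $G(\mathbf C)$ |
|---|---|---|---|---|
| $(1,0)$ | 2 | 0 | $1-\alpha$ | $V_{4,3}/V_{2,2}$ |
| $(0,1)$ | 2 | 0 | $2(1-\alpha)$ | $V_{4,3}/V_{2,2}$ |
| $(1,1)$ | 2 | 1 | $2(1-\alpha)$ | $V_{4,3}/V_{2,2}$ |

Their sum is $10(1-\alpha)V_{4,3}/V_{2,2}$. Direct enumeration agrees. The product of the two counts vanishes unless $\Pi_4$ consists of a pair and two singletons, in which case it equals two. There are five possible pairs, as $\{1,2\}$ is excluded, and each resulting partition has conditional probability $(1-\alpha)V_{4,3}/V_{2,2}$.

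### 4.2. Old and new singletons

In the setting of Corollary 2, suppose that $m\ge1$ and that $m_1$ species have been seen exactly once. Apply (8) with $q=1$ and $l_1=x_1=y_1=1$. There are $m_1$ tuples, each with $d=m-1$ and $H(\mathbf C)=2m$. Hence

$$
\mathbb E\big[O^{(n)}_{1,m}N^{(n)}_{1,m}\big]=m_1\,m\,(\theta+j\alpha)\,\frac{(\theta+n-1+2\alpha)_{(m-1)}}{(\theta+n)_{(m)}}.
$$

## Appendix

We first compute the total weight of the extensions of a partition. The identity is known: it underlies the law of the number of blocks in [7] and that of the number of new species in [9]. Here it is derived directly from (3), by running the Chinese restaurant construction without normalization.

**Lemma 1.** *Let $\sigma$ be a partition of a finite, possibly empty, set $A$, and put $b=|A|-\alpha|\sigma|$. Let $D$ be a set of $d$ elements disjoint from $A$. For $0\le k\le d$, the sum of $w(\eta)/w(\sigma)$ over the extensions $\eta$ of $\sigma$ by $D$ with $k$ new blocks is $S_\alpha(d,k;b)$.*

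**Proof.** Assign to an extension $\eta$ with $k$ new blocks the value $p_k(z)\,w(\eta)/w(\sigma)$. Insert the elements of $D$ in a fixed order; every extension arises exactly once in this way. Suppose that $e$ elements have been inserted and have created $k$ new blocks. Putting the next element in an existing block $B$ multiplies the value by $|B|-\alpha$, while putting it in a block of its own multiplies the value by $z+k\alpha$. These factors add up to

$$
|A|+e-\alpha(|\sigma|+k)+(z+k\alpha)=z+b+e,
$$

whatever the current partition. The values of all extensions by $D$ therefore add up to $(z+b)_{(d)}$. Compare the coefficients of $p_k(z)$ with (3). $\square$

**Proof of Theorem 1.** It suffices to condition on $\Pi_n=\pi$, where $\pi=\{B_1,\ldots,B_j\}$ and $|B_c|=n_c$, because the right side of (7) is the same for all such $\pi$. By (2), an extension $\rho$ of $\pi$ by $\{n+1,\ldots,n+m\}$ has conditional probability

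$$
P(\rho)=\frac{V_{n+m,|\rho|}}{V_{n,j}}\,\frac{w(\rho)}{w(\pi)}.
$$

A *marked extension* is such a $\rho$ together with a choice, for each $i$, of a set of $r_i$ of its blocks of size $l_i$. Each $\rho$ has $\prod_i\binom{M^{(n)}_{l_i,m}}{r_i}$ markings. Thus the left side of (7) is $\prod_i r_i!$ times the sum of $P(\rho)$ over all marked extensions.

Say that a marked extension has *type* $\mathbf C$ if $C_i$ is the set of $c$ for which $B_c$ lies in a marked block of size $l_i$. It then has $y_i$ marked new blocks of size $l_i$, and exactly $d$ of the $m$ additional indices lie in unmarked blocks. In particular $\mathbf C\in\mathcal A_{\mathbf r}$. Each marked extension of a given type $\mathbf C$ is obtained exactly once by the following two choices.

(i) *The marked blocks.* From the additional indices choose disjoint sets as follows: for each $i$, a set of size $l_i-n_c$ to be added to each $B_c$ with $c\in C_i$, and an unordered family of $y_i$ sets of size $l_i$. The number of choices is

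$$
\frac{m!}{d!\,\prod_{i=1}^q\Big\{y_i!\,(l_i!)^{y_i}\prod_{c\in C_i}(l_i-n_c)!\Big\}}. \tag{A.1}
$$

Since $(1-\alpha)_{(l_i-1)}/(1-\alpha)_{(n_c-1)}=(n_c-\alpha)_{(l_i-n_c)}$, the marked blocks always contribute to $w(\rho)/w(\pi)$ the factor

$$
\prod_{i=1}^q\Big\{\big((1-\alpha)_{(l_i-1)}\big)^{y_i}\prod_{c\in C_i}(n_c-\alpha)_{(l_i-n_c)}\Big\}. \tag{A.2}
$$

The product of (A.1) and (A.2) is $H(\mathbf C)/\prod_i r_i!$.

(ii) *The unmarked blocks.* Choose an extension $\eta$ of $\sigma=\{B_c:c\notin C_1\cup\cdots\cup C_q\}$ by the $d$ remaining indices. This choice is unrestricted, because an unmarked block may have any size, including one of the $l_i$. It contributes the remaining factor $w(\eta)/w(\sigma)$ of $w(\rho)/w(\pi)$, and $|\rho|=j+y+k$ if $\eta$ has $k$ new blocks. The partition $\sigma$ has $n-\nu$ elements and $j-\sum_i x_i$ blocks, so Lemma 1 applies with the $b$ of (6) and gives

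$$
\sum_\eta\frac{V_{n+m,|\rho|}}{V_{n,j}}\,\frac{w(\eta)}{w(\sigma)}=\sum_{k=0}^d\frac{V_{n+m,\,j+y+k}}{V_{n,j}}\,S_\alpha(d,k;b)=G(\mathbf C).
$$

Multiplying the contributions of (i) and (ii), we obtain

$$
\sum_{\text{marked extensions of type }\mathbf C}P(\rho)=\frac{H(\mathbf C)\,G(\mathbf C)}{\prod_{i=1}^q r_i!}. \tag{A.3}
$$

Summing over $\mathbf C\in\mathcal A_{\mathbf r}$ proves (7). $\square$

**Proof of Corollary 1.** The number of markings of $\rho$ that use $x_i$ old and $y_i$ new blocks of size $l_i$, for every $i$, is

$$
\prod_{i=1}^q\binom{O^{(n)}_{l_i,m}}{x_i}\binom{N^{(n)}_{l_i,m}}{y_i}.
$$

Its expectation is the sum of (A.3) over the types with $|C_i|=x_i$ for all $i$. Multiplication by $\prod_i x_i!\,y_i!$ gives (8). $\square$

**Proof of Corollary 2.** By (5),

$$
\frac{V_{n+m,\,j+y+k}}{V_{n,j}}=\frac{p_y(\theta+j\alpha)\,p_k\big(\theta+(j+y)\alpha\big)}{(\theta+n)_{(m)}}.
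$$

Apply (3) with $z=\theta+(j+y)\alpha$. By (6), $z+b=\theta+n-\nu+\alpha\sum_i r_i$, which gives (9). $\square$
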